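# Label Noise Sets a Sharp Threshold for Representational Alignment in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on independent samples of a task often build similar hidden representations. Umar and Laio computed how this alignment depends on noise and sample size in linear networks, and left the nonlinear case open. We solve it for the global minimizers of wide two-layer ReLU networks with small weight decay $\lambda$, trained on $n$ Gaussian inputs in high dimension $d$ with label noise of variance $\sigma^2$. There is a sharp threshold at $n_c\approx0.228\,\sigma^2d/\lambda^2$, and it does not depend on the teacher. Below it, no map, linear or otherwise, predicts a non-vanishing fraction of the variance of one hidden layer from the other. Above it, the excess test error vanishes and the neurons solve an explicit variational problem. For a linear teacher we obtain the limiting neuron overlap, Information Imbalance and histogram Conditional Copula Entropy. These vary continuously with $n$ while the excess error stays at zero and CKA stays at one. At high signal-to-noise ratio, alignment is first nearly perfect, then lost, then regained as $n$ grows.

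## 1 Introduction

Separately trained networks tend to arrange their inputs in similar ways [2, 3]. Umar and Laio [1] asked how this depends on the amount and quality of the data, and whether it follows from good generalization. They derived a formula for two-layer linear networks. Their simulations of ReLU networks showed four effects. Alignment improves with the signal-to-noise ratio (SNR). It is non-monotonic in the sample size. Equal test errors can come with different alignments. Finally, a ReLU representation is more informative about a linear one than the converse.

The linear calculation cannot be carried over. There, the hidden layer has rank one and is determined by the learned function. A ReLU neuron can instead place part of its weight outside the teacher's subspace. If these private parts cancel in the output, the test error does not detect them. Weight decay penalizes them. Label noise rewards them, because each can correlate with the noise of its own training set. Alignment is decided by this competition, and we compute the reward exactly: it is the ground state energy of a spherical spin glass.

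Our contributions are the following.

- We prove a sharp threshold for alignment, with an explicit constant common to all teachers (Theorem 1).
- Above the threshold we identify the learned neurons (Theorem 2). For a single-neuron teacher, alignment jumps from none to perfect.
- For the linear teacher of [1] we compute the neuron overlap and the full distribution of conditional ranks (Theorem 3). This is a nonlinear counterpart of their formula. It also proves the decoupling from test error and the asymmetry between ReLU and linear networks.
- We prove that alignment is non-monotonic in the sample size, for the rank statistics of [1] as well (Theorem 4).

## 2 Measuring Alignment with Conditional Ranks

**Conditional ranks.** Let $A(x)$ and $B(x)$ be vector representations of a random test input. Let $x,x'$ be conditionally independent and identically distributed given $A$, and let $x''$ be an independent input. The point $x'$ is the usual idealization of the nearest $A$-neighbor of $x$ in an infinite test set [5]. Its normalized rank in $B$ is
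$$R_{A\to B}=\mathbb P_{x''}\big(|B(x)-B(x'')|<|B(x)-B(x')|\big).$$
The Information Imbalance [4] and the $J$-bin Conditional Copula Entropy estimator of [1] become
$$\Delta(A\to B)=2\,\mathbb E R_{A\to B},\qquad \mathrm{CCE}_J(A\to B)=\log J+\sum_{i=1}^Jp_i\log p_i .$$
Here $p_i$ is the probability that $R_{A\to B}$ lies in the $i$th of $J$ equal bins of $[0,1]$. Perfect alignment gives $\Delta=0$ and $\mathrm{CCE}_J=\log J$.

**Predictivity.** Using squared distances in place of ranks gives
$$\Pi(A\to B)=1-\frac{\mathbb E|B(x)-B(x')|^2}{\mathbb E|B(x)-B(x'')|^2}=\frac{\operatorname{tr}\operatorname{Cov}(\mathbb E[B\mid A])}{\operatorname{tr}\operatorname{Cov}(B)} .$$
This is the fraction of the variance of $B$ explained by the best function of $A$. In particular it bounds the $R^2$ of any linear regression of $B$ on $A$.

## 3 ReLU Teacher-Student Setting

**Data.** Write $\phi(t)=\max(t,0)$. Let $U\subset\mathbb R^d$ be the span of the first $r$ coordinates, with $r$ fixed. Let $P$ project onto $U$, and put $P^\perp=I-P$ and $z=Px$. A dataset consists of $n$ independent samples
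$$y_i=f^*(x_i)+\sigma\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad\varepsilon_i\sim\mathcal N(0,1),$$
with $\sigma>0$ and $\varepsilon_i$ independent of $x_i$. The teacher is any nonzero function $f^*(x)=\int\phi(u\cdot x)\,d\mu^*(u)$, where $\mu^*$ is a fixed signed measure on the unit sphere of $U$ with finite total variation $\|\mu^*\|$. The linear teacher has $r=1$ and $f^*=\beta z$ with $\beta>0$. In that case we write $z=w^*\cdot x$ with $|w^*|=1$, and $\mathrm{SNR}=\beta^2/\sigma^2$.

**Student.** The student $f(x)=\sum_{j\le k}a_j\phi(w_j\cdot x)$ is a global minimizer, over both layers, of
$$L=\frac1{2n}\sum_{i}(y_i-f(x_i))^2+\frac\lambda2\sum_j(a_j^2+|w_j|^2).$$
We assume that ties are broken so that the law of the student is invariant under rotations fixing $U$. This can always be arranged by rotating the data at random before solving and rotating back afterwards. Two independent students $f_A,f_B$ are trained on independent datasets. Their hidden layers $(\phi(w_j\cdot x))_{j\le k}$ are $A$ and $B$.

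By homogeneity, a minimizer has $|a_j|=|w_j|$. Let $W$ be the matrix with rows $w_j$, and let $M=\|W\|_F^2$, so that the penalty equals $\lambda M$. Let $\nu$ be the law of the pair $(\varsigma,u)=(\operatorname{sign}a_j,\,w_j/|w_j|)$ when $j$ is drawn with probability $|w_j|^2/M$.

**The noise energy.** The ReLU kernel [6] is
$$\xi(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}{2\pi}=\sum_{p\ge0}\xi_pq^p,\qquad \xi''(q)=\frac1{2\pi\sqrt{1-q^2}},$$
with all $\xi_p\ge0$. Define
$$T(q)=\int_q^1\sqrt{\xi''(t)}\,dt,\qquad T_0=T(0)=\frac{\Gamma(3/4)}{2\sqrt2\,\Gamma(5/4)}\approx0.478,\qquad \alpha_c=\Big(\frac{\sigma T_0}{\lambda}\Big)^2 .$$
With $g\sim\mathcal N(0,1)$, put $\psi(t,\tau)=\mathbb E\phi(t+\sqrt\tau g)$. For $|m|\le1$ put $\Psi_m(x)=\psi(m\cdot x,1-|m|^2)$. Then $\mathbb E\Psi_m\Psi_{m'}=\xi(m\cdot m')$. Also $\mathbb E[\phi(u\cdot x)\mid P_Vx]=\Psi_{P_Vu}(x)$ for a unit vector $u$ and any subspace $V$.

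**The limit.** First $d\to\infty$ with $n/d\to\alpha$ and with $k,\lambda$ fixed. Then $\lambda\to0$ with $k\lambda\to\infty$ and, except in Theorem 4,
$$\alpha/\alpha_c\to s\in(0,\infty).$$
The teacher and $\sigma$ stay fixed. We write $Z\to c$ if $\lim_\lambda\limsup_d\mathbb P(|Z-c|>\delta)=0$ for every $\delta>0$, and use $o(1)$ and "with high probability" in the same sense. The norm $\|f\|$ is the Gaussian $L^2$ norm, so $\|f-f^*\|^2$ is the excess test error.

## 4 Results

### 4.1 A threshold common to all teachers

**Theorem 1 (Alignment threshold).** *For every teacher:*

*(a) If $s<1$ and $k\lambda^2\to\infty$, the mean squared training error tends to $s\sigma^2$, and*
$$\|WP\|_F^2/\|W\|_F^2\to0,\qquad \Pi(A\to B)\to0 .$$

*(b) If $s>1$, the mean squared training error tends to $\sigma^2$, $\|f-f^*\|\to0$, and*
$$\Pi(A\to B)\ge\frac{\operatorname{Var}f^*}{(\xi(1)-\xi(0))\|\mu^*\|^2}\,\big(1-s^{-1/2}\big)^2-o(1).$$

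**Theorem 2 (Neurons above the threshold).** *Let $s>1$. Among signed measures $\bar\mu$ on the unit ball of $U$, consider the problem*
$$\text{minimize}\quad\Lambda(\bar\mu)=\int\big(\sqrt s\,T_0-T(|m|^2)\big)\,d|\bar\mu|(m)\quad\text{subject to}\quad\int\Psi_m\,d\bar\mu(m)=f^* .\tag{1}$$
*The pair of measures $\bar\mu^\pm=\sum_{j:\,\pm a_j>0}|w_j|^2\,\delta_{Pw_j/|w_j|}$ approaches, in the weak topology, the set of positive and negative parts of minimizers of (1). Moreover $\|WP^\perp\|_{\rm op}\to0$. If $f^*=\beta\phi(w^*\cdot x)$ with $\beta>0$, then $\Pi(A\to B)\to1$.*

Both theorems are proved in Appendix E. The mechanism is as follows. A neuron $u$ with $|Pu|^2=q$ can use its private part to lower the training loss by $\sigma T(q)/\sqrt\alpha$ per unit of mass. Appendix C shows that no more is possible if the private parts are to cancel. Appendix D shows that this amount is attained. Noise therefore replaces the weight decay $\lambda$ by
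$$\lambda-\sigma T(q)/\sqrt\alpha .$$
For $s<1$ this is negative at $q=0$, and purely private neurons grow until they dominate the layer. For $s>1$ it is positive everywhere, but it still favors neurons that lean away from the teacher.

### 4.2 Exact alignment for the linear teacher

For $s>1$ let $\rho=\rho(s)\in(0,1)$ be the unique solution of
$$\frac{2\rho}{(1-\rho^2)^{1/4}}+\int_\rho^1\frac{dq}{(1-q^2)^{1/4}}=\sqrt s\int_0^1\frac{dq}{(1-q^2)^{1/4}} .\tag{2}$$
It increases from $0$ to $1$ as $s$ runs from $1$ to $\infty$. Let $F(t)=\mathbb E|t+g|$. For $t>0$ let $v(t)$ be the unique solution in $(0,1)$ of
$$F(t)\big(F(t)-F(vt)\big)=t^2v(1-v).$$
With $\Phi$ the standard normal distribution function, set
$$R_\rho(z)=\Phi(|z|)-\Phi\Big(|z|\,v\big(|z|\sqrt{\rho/(1-\rho)}\big)\Big).$$

**Theorem 3 (Exact alignment).** *Let $f^*=\beta z$ and $s>1$.*

*(a) $M\to2\beta/\sqrt\rho$, and the law of $u\cdot w^*$ under $\nu$ tends to $\frac12(\delta_{\sqrt\rho}+\delta_{-\sqrt\rho})$.*

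*(b) $\Pi(A\to B)\to(\xi(\rho)-\xi(0))/(\xi(1)-\xi(0))$.*

*(c) $\mathbb E|R_{A\to B}-R_\rho(z)|\to0$. Hence $\Delta(A\to B)\to\Delta_\rho:=2\,\mathbb ER_\rho(z)$, and $\mathrm{CCE}_J$ tends to its value for the law of $R_\rho(z)$. As $\rho$ goes from $0$ to $1$, $\Delta_\rho$ decreases strictly from*
$$\tfrac12-\tfrac2\pi\arctan\tfrac1{\pi-1}\approx0.222\quad\text{to}\quad0 .$$

*(d) The population linear CKA of $A$ and $B$ tends to $1$.*

*(e) Let $A_{\rm lin}(x)=\hat w\cdot x$, where $\hat w$ is any data-dependent unit vector with $\hat w\cdot w^*\to1$. Then $\Delta(B\to A_{\rm lin})\to0$, whereas $\Delta(A_{\rm lin}\to B)\to\Delta_\rho>0$.*

The proof is in Appendix F. Typical pre-activations taken from the two networks have correlation $\pm\rho$, so $\rho$ plays the role of $\rho^*$ in [1]. For example, $\rho=0.5$ at $s\approx2.2$ and $\rho=0.9$ at $s\approx6$.

Every value of $\Pi$ in $(0,1)$ occurs with vanishing excess error, and CKA distinguishes none of them. At fixed signal strength, alignment above the threshold increases with the SNR, since $s\propto1/\sigma^2$. The law is the same whether the number of parameters is larger or smaller than $n$, because only $k\lambda\to\infty$ is needed. Part (e) applies to the rank-one linear network of [1], and proves the asymmetry observed there.

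### 4.3 More data can destroy alignment

**Theorem 4 (Alignment at small sample sizes).** *Let $f^*=\beta z$. For every $\delta>0$ there is $\alpha_1$ with the following property. If $\mathrm{SNR}\ge\alpha_1^4$ and $\alpha=\alpha_1$ is held fixed as $\lambda\to0$, then with high probability $\Pi(A\to B)\ge1-\delta$ and $\Delta(A\to B)\le\delta$.*

Fix such an SNR, a small $\lambda$ and a width $k\gg\lambda^{-2}$. By Theorems 1, 3 and 4, $\Pi$ is near $1$ at $\alpha_1$, near $0$ at $\alpha_c/2$, and near $1$ again at large multiples of $\alpha_c$. The Information Imbalance goes from near $0$, to near $0.222$ just above $\alpha_c$, and back to near $0$. For $J\ge10$, $\mathrm{CCE}_J$ is near its maximum $\log J$ at both ends and bounded away from it just above $\alpha_c$ (Appendix F.3).

## 5 Conclusion and Discussion

In wide ReLU networks with small weight decay, the onset of alignment is controlled by the single number $n\lambda^2/(d\sigma^2)$. It occurs exactly where the networks stop fitting a finite fraction of the noise. Beyond that point the noise is invisible in the limiting training and test errors, yet it still determines the direction of the neurons. Global optimality, weight decay and a vanishing excess error together do not force two networks to share a representation.

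**Limitations and Future Directions.** The results concern global minimizers with one hidden layer and Gaussian inputs, in the stated order of limits. We prove nothing about gradient descent. Our threshold is set by weight decay. The dip seen in [1] without weight decay, where $n$ equals the number of parameters, is not covered. For $s<1$ we determine $\Pi$ but not the rank statistics, and we do not treat $s=1$.

## Appendix A. Related Work

### A.1 Theories of alignment

Exact results for linear networks appear in [1, 14, 15]. For nonlinear networks, [16] describes the representations compatible with a fixed function and gives conditions under which minimum norm makes them identifiable. The paper [17] derives alignment from minimality. The paper [18] exhibits exact ReLU fits whose neurons make any prescribed acute angle with the teacher. Our question is which representation a finite noisy sample selects. Theorem 3 shows that it is not the minimum-norm representation of the teacher, even when the excess error vanishes.

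The closest precedent for Theorem 1(a) is the "feature unlearning" of Montanari and Urbani [13]. They predict, by dynamical mean field theory, that neurons lose their overlap with the teacher during prolonged training. Sharp asymptotics for global minimizers with quadratic activation are given in [19]. We know of no earlier alignment threshold, or formula like (2), for trained ReLU networks.

### A.2 Spin glasses and memorization

The integral $\int\sqrt{\xi''}$ is the ground state energy found in [7]. Restricting a spin glass to bands, and climbing along top Hessian directions, are ideas of Subag [9, 10]; see also [12]. Gaussian steps whose covariance is a function of the Hessian appear in [11]. Appendix D adapts these ideas to control a neuron's output at every training point. Distributions over neurons are used for memorization in [20]. The covariance in Appendix F.4 is of the kind used in ellipsoid fitting [21].

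## Appendix B. Preliminaries

Dividing $y$, $f$ and $\lambda$ by $\sigma$, we assume $\sigma=1$. We do not distinguish $n/d$ from $\alpha$. Let $X$ be the $n\times d$ data matrix. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm for the empirical average over the $n$ samples. A *neuron distribution* is any law $\nu$ of a pair $(\varsigma,u)\in\{\pm1\}\times\mathbb R^d$, and $f_\nu(x)=\mathbb E_\nu[\varsigma\phi(u\cdot x)]$. A student is thus $Mf_\nu$.

The following hold for fixed $\alpha\ge1$, with probability tending to one as $d\to\infty$.

**(B1)** $\|X\|_{\rm op}\le3\sqrt n$. Moreover $\max_i\big||x_i|^2/d-1\big|$ and $\sup_{m\in U,|m|\le1}|\langle\varepsilon,\Psi_m\rangle_n|$ tend to zero. In particular $\sqrt\alpha\langle\varepsilon,f^*\rangle_n\to0$.

**(B2)** $\sup_{|m|,|m'|\le1}|\langle\Psi_m,\Psi_{m'}\rangle_n-\xi(m\cdot m')|\le\gamma_\alpha$, where $\gamma_\alpha\to0$ as $\alpha\to\infty$. Indeed, $\Psi_m$ is uniformly sub-Gaussian, and it is $4$-Lipschitz in $\|\cdot\|_n$ as a function of $(m,\sqrt{1-|m|^2})$. Bernstein's inequality on a net of mesh $1/\alpha$ gives the claim. Consequently, a combination $f$ of the $\Psi_m$ with total absolute weight $M$ satisfies $\big|\|f\|_n^2-\|f\|^2\big|\le\gamma_\alpha M^2$.

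**(B3)** Let $Y$ be a centered Gaussian process on the unit sphere whose increments have standard deviation at most $C|u-u'|/\sqrt d$. Dudley's bound gives $\mathbb E\sup_{|u-u'|\le t}|Y(u)-Y(u')|\le C'\sqrt t$. Applying this conditionally on $X$, with Gaussian concentration, gives $\sup_{|u|=1}\sqrt\alpha|\langle\varepsilon,\phi(Xu)\rangle_n|\le C$.

**(B4)** If $\bar f=\bar Mf_\nu$ with $\mathbb E_\nu|u|^2\le1$, then
$$\min L\le\tfrac12\|y-\bar f\|_n^2+\lambda\bar M+5\bar M^2/k .$$
To see this, sample $k$ neurons from $\nu$, give each the weight $\varsigma\bar M/k$, balance the layers, and take the expectation of $L$. This is Maurey's argument [22]. Sums of such functions $\bar f$ have the same form, and their masses $\bar M$ add.

We use two published results.

**Ground states** [7, Theorem 1]. Let $\zeta$ be a polynomial with nonnegative coefficients and no terms of degree below two. Let $Y$ be the centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(v\cdot v')/N$. Then for every continuous, positive, nonincreasing, concave function $h$ on $[0,1]$,
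$$\lim_{N\to\infty}\mathbb E\max Y\le\frac12\int_0^1\Big(\zeta''h+\frac1h\Big).\tag{3}$$
The right side is the functional $\mathcal Q$ of [7], with $h(q)=L-\int_0^q\alpha$ in their notation.

**Comparison** [8, Theorem 1.2]. Suppose two Gaussian vectors in $\mathbb R^N$ have equal means, and their mean squared increments differ by at most $\gamma$. Then their expected maxima differ by at most $\sqrt{\gamma\log N}$.

## Appendix C. How Much Noise a Network Can Fit

**Lemma 1.** *For every $\delta>0$ there is $\eta>0$ such that, for all large $\alpha$, the following holds with probability tending to one as $d\to\infty$. Every neuron distribution $\nu$ on unit vectors with $\|f_\nu-\mathbb E[f_\nu\mid z]\|\le\eta$ satisfies*
$$\sqrt\alpha\,\langle\varepsilon,f_\nu\rangle_n\le\mathbb E_\nu T(|Pu|^2)-\frac1{\sqrt{2\pi}}\big\|\mathbb E_\nu[P^\perp uu^\top P^\perp]\big\|_{\rm op}+\delta .$$

*Proof.* Call this class of distributions $\mathcal M_\eta$. Put $\chi_u=\Psi_u-\Psi_{Pu}$ and $H(u)=\sqrt\alpha\langle\varepsilon,\chi_u\rangle_n$. By (B1), it suffices to bound $\mathbb E_\nu[\varsigma H(u)]$. For a subspace $V\supset U$ of dimension $r+1$, set
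$$Z_V=\sup_{\nu\in\mathcal M_\eta}\mathbb E_\nu\big[\varsigma H(u)-T(|P_Vu|^2)\big].$$

*Step 1: the spin glass.* Let $\mathbf J_p$ be independent tensors with independent standard normal entries. The process
$$H^\circ(u)=d^{-1/2}\sum_{p\ge1}\sqrt{\xi_p}\,\big\langle\mathbf J_p,\;u^{\otimes p}-(Pu)^{\otimes p}\big\rangle$$
has covariance $\mathbb E[\chi_u\chi_{u'}]/d$. Define $Z_V^\circ(\eta)$ as $Z_V$ with $H^\circ$ in place of $H$. Its law does not depend on $V$. We claim that
$$\lim_{\eta\to0}\limsup_{d\to\infty}\mathbb EZ^\circ_V(\eta)\le0.\tag{4}$$

Fix $p_0$ and split $H^\circ$ into three parts.

The first part consists of the terms with $p>p_0$. Since $|u^{\otimes p}-u'^{\otimes p}|^2\le p|u-u'|^2$, its expected sup norm is at most $C(\sum_{p>p_0}p\xi_p)^{1/2}$. This is small for large $p_0$, because $\xi'(1)<\infty$.

For $p\le p_0$, let $\mathsf P_p$ project onto the tensors with at most one factor in $V^\perp$. These spaces have total dimension at most $C(p_0,r)d$. The second part is obtained by replacing $\mathbf J_p$ with $\mathsf P_p\mathbf J_p$. For $\nu\in\mathcal M_\eta$,
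$$\sum_p\xi_p\big|\mathbb E_\nu[\varsigma(u^{\otimes p}-(Pu)^{\otimes p})]\big|^2=\|f_\nu-\mathbb E[f_\nu\mid z]\|^2\le\eta^2 .$$
By Cauchy–Schwarz, the second part contributes at most $C(p_0,r)\eta$ in expectation.

Call the remaining part $Y$. Fix $m\in V$ with $q=|m|^2<1$, and write $u=m+\sqrt{1-q}\,v$ with $v$ a unit vector in $V^\perp$. On this band $Y$ has covariance $\zeta(v\cdot v')/d$, where
$$\zeta(t)=\sum_{2\le p\le p_0}\xi_p\big[(q+(1-q)t)^p-q^p-pq^{p-1}(1-q)t\big].$$
On $[0,1)$ we have $\zeta''\le h_0^{-2}$, where
$$h_0(t)=\frac{\sqrt{2\pi}}{1-q}\big(1-(q+(1-q)t)^2\big)^{1/4}$$
is concave and nonincreasing. Apply (3) with $h=h_0+c$ and let $c\downarrow0$. The limiting expected maximum of $Y$ on the band is at most $\int_0^11/h_0=T(q)$, and the same holds for $-Y$. Gaussian concentration handles any finite set of centers $m$, and (B3) extends the bound to all centers. Thus $\mathbb E\sup_u(|Y(u)|-T(|P_Vu|^2))_+\to0$. This proves (4).

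*Step 2: transfer to the data.* Condition on $X$ satisfying the bounds on $X$ in (B1) and (B2). Then $H$ is a Gaussian process in $\varepsilon$, and its covariance is within $4\gamma_\alpha/d$ of that of $H^\circ$.

Given $\nu\in\mathcal M_\eta$, sample $K=\lceil\eta^{-2}\rceil$ neurons from it. By the Markov and Chebyshev inequalities, some outcome has its empirical distribution in $\mathcal M_{3\eta}$ and changes the objective in $Z_V$ by at most $2\eta(\sup|H|+T_0)$. Move the sampled directions to a fixed net of mesh $\eta$. The result lies in $\mathcal M_{4\eta}$. By (B3) and the continuity of $T$, the expected supremum of the total change tends to zero with $\eta$.

There are at most $(6/\eta)^{dK}$ resulting distributions. By the comparison inequality, replacing $H$ with $H^\circ$ changes the expected maximum over them by at most $C\sqrt{\gamma_\alpha K\log(6/\eta)}$. Together with (4), this gives
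$$\mathbb E_\varepsilon Z_V\le\delta/4\quad\text{for every }V,$$
provided that $\eta$ is small, then $\alpha$ is large, then $d$ is large.

*Step 3: all subspaces at once.* For $\nu\in\mathcal M_\eta$, (B2) gives $\|\mathbb E_\nu[\varsigma\chi_u]\|_n^2\le\eta^2+4\gamma_\alpha\le2\eta^2$. So $Z_V$ is a $\sqrt{2\eta^2/d}$-Lipschitz function of $\varepsilon$, and
$$\mathbb P_\varepsilon(Z_V>\delta/2)\le\exp\big(-\delta^2d/(64\eta^2)\big).$$
For small $\eta$ we may take a union bound over $V=U\oplus\mathbb Rv$, with $v$ in a $\delta/4$-net of the unit sphere of $U^\perp$. Given $\nu$, choose $v$ in the net so that $\mathbb E_\nu(u\cdot v)^2$ is within $\delta/2$ of the operator norm in the statement. Since $T'\le-1/\sqrt{2\pi}$,
$$T(|P_Vu|^2)\le T(|Pu|^2)-(u\cdot v)^2/\sqrt{2\pi}.$$
The lemma follows. ∎

## Appendix D. Neurons That Attain the Bound

The first lemma constructs a Gaussian step whose variance at each training point deviates from one in a prescribed way.

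**Lemma 2.** *Fix $b\ge1$ and $0<\eta\le1/100$. For all large $\alpha$, the following holds with probability tending to one as $d\to\infty$. For every $D\in\mathbb R^n$ with $\|D\|_n=1$ and $\|D\|_\infty\le b$, there is a positive definite matrix $\Sigma(D)$, continuous in $D$, such that*
$$\operatorname{tr}\Sigma=1,\qquad\|\Sigma\|_{\rm op}\le\frac2{\eta^2d},\qquad\|\sqrt\alpha(\kappa-1)-2D\|_n\le5\sqrt\eta,$$
*where $\kappa_i=x_i^\top\Sigma x_i$.*

*Proof.* Put
$$Q=\frac1{\sqrt{nd}}\sum_iD_i(x_ix_i^\top-I),\qquad G=(Q-2-\mathrm i\eta)^{-1},\qquad\mathfrak g=\frac{\operatorname{tr}G}d,\qquad\mathfrak g_i=\frac{x_i^\top Gx_i}d .$$
Take $\alpha\ge16b^2/\eta^2$. We first show that
$$\mathcal E(X,D)=\Big\|\Big(\mathfrak g_i-\frac{\mathfrak g}{1+D_i\mathfrak g/\sqrt\alpha}\Big)_{i\le n}\Big\|_n$$
tends to zero uniformly over $D\in[-b,b]^n$. Constants in this step may depend on $\alpha,b,\eta$.

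Fix $D$, and let $G_i$ be the resolvent with the term $D_ix_ix_i^\top/\sqrt{nd}$ removed from $Q$. The Sherman–Morrison formula gives
$$\mathfrak g_i=\frac{\mathfrak h_i}{1+D_i\mathfrak h_i/\sqrt\alpha},\qquad\mathfrak h_i=\frac{x_i^\top G_ix_i}d .$$
The matrix $G_i$ is independent of $x_i$ and has norm at most $1/\eta$. Also $|\operatorname{tr}G-\operatorname{tr}G_i|\le1/\eta$. Hence $\mathbb E|\mathfrak h_i-\mathfrak g|^2\le C/d$. When $|x_i|^2\le2d$, the denominators have modulus at least $1/2$. So $\mathcal E\to0$ in probability, at a rate independent of $D$.

On the set $\|X\|_{\rm op}\le3\sqrt n$, the map $X\mapsto G$ is $C/\sqrt d$-Lipschitz in Frobenius norm. Therefore $X\mapsto XGX^\top$ is $C\sqrt d$-Lipschitz. Since $(\mathfrak g_i)$ is the diagonal of $XGX^\top/d$, the function $\mathcal E$ is $C/d$-Lipschitz in $X$. Extend it to all $X$ with the same constant. Gaussian concentration gives, for fixed $t>0$ and large $d$,
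$$\mathbb P\big(\mathcal E>t,\ \|X\|_{\rm op}\le3\sqrt n\big)\le e^{-ct^2d^2}.$$
On the same set, $\mathcal E$ is $C$-Lipschitz in $\|D\|_\infty$. A net of the cube with $e^{O(n)}$ points gives the uniform convergence.

From now on, $O(\cdot)$ depends only on $b$ and $\eta$. We have shown that, in $\|\cdot\|_n$,
$$\mathfrak g_i=\mathfrak g-D_i\mathfrak g^2/\sqrt\alpha+O(1/\alpha).$$
Computing $\operatorname{tr}(QG)/d$ in two ways gives
$$1+(2+\mathrm i\eta)\mathfrak g=\sqrt\alpha\cdot\frac1n\sum_iD_i(\mathfrak g_i-\mathfrak g)=-\mathfrak g^2+O(\alpha^{-1/2}).$$
For large $\alpha$ it follows that $|\mathfrak g+1|^2\le\eta|\mathfrak g|+\eta$, and hence $|\mathfrak g+1|\le2\sqrt\eta$. Also
$$\operatorname{Im}\mathfrak g=\eta\operatorname{tr}(GG^*)/d\ge\eta|\mathfrak g|^2\ge\eta/2 .$$
Set $\Sigma=\operatorname{Im}G/\operatorname{tr}\operatorname{Im}G$. Then $\kappa_i=\operatorname{Im}\mathfrak g_i/\operatorname{Im}\mathfrak g$, so
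$$\sqrt\alpha(\kappa-1)=-2(\operatorname{Re}\mathfrak g)D+O(\alpha^{-1/2}).$$
All the claims follow. ∎

**Lemma 3.** *For every $\delta>0$ there are deterministic, uniformly bounded functions $\omega_m(z)\ge0$, indexed by the unit ball of $U$, such that $\omega_0$ is constant and $|\mathbb E\omega_m-T(|m|^2)|\le\delta$. They have the following property for all large $\alpha$, with probability tending to one as $d\to\infty$. For each $m$ and each sign $\varsigma$, there is a data-dependent random vector $u$ with $\mathbb E_u|u|^2=1$ and*
$$\big\|\varsigma\sqrt\alpha\,\big(\mathbb E_u\phi(Xu)-\Psi_m\big)-\varepsilon\,\omega_m\big\|_n\le\delta .$$

*Proof.* Write $\psi''(t,\tau)=(2\pi\tau)^{-1/2}e^{-t^2/2\tau}$ for the second derivative in $t$. Direct calculation gives
$$\partial_\tau\psi=\tfrac12\psi'',\qquad\mathbb E\,\psi''(\sqrt q\,g,1-q)^2=\xi''(q).\tag{5}$$
Choose $\tau_0\in(0,1)$ with $T(1-\tau_0)\le\delta$, and define
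$$\omega_m(z)=\int_{|m|^2}^{1-\tau_0}\frac{\mathbb E_g\,\psi''\big(m\cdot z+\sqrt{q-|m|^2}\,g,\ 1-q\big)^2}{\sqrt{\xi''(q)}}\,dq ,$$
with $\omega_m=0$ if $|m|^2\ge1-\tau_0$. The stated properties of $\omega_m$ follow from (5). Let $\bar\varepsilon_i$ be $\varepsilon_i$ clipped at a large constant level. Parameters are chosen in this order: $\tau_0$, the clipping level, $\eta$, $\alpha$.

*The walk.* Divide $[|m|^2,1-\tau_0]$ into $N=\lceil\alpha\rceil$ steps of length $h$, with endpoints $q_0,\dots,q_N$. If $|m|^2\ge1-\tau_0$, take $N=0$ and $q_0=|m|^2$. Start from $m_0=m$. Given $m_j$, put
$$D^j_i=\bar\varepsilon_i\,\psi''(m_j\cdot x_i,1-q_j),\qquad S_j=\|D^j\|_n .$$
Let $\Sigma_j=\Sigma(\varsigma D^j/S_j)$ if $S_j\ge1/4$, and $\Sigma_j=I/d$ otherwise. With independent standard Gaussian vectors $\mathbf g_j$, set
$$m_{j+1}=m_j+\sqrt h\,\Sigma_j^{1/2}\mathbf g_j,\qquad u=m_N+\sqrt{(1-q_N)/d}\;\mathbf g_N .$$
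Then $\mathbb E_u|u|^2=1$. Since $\|\Sigma_j\|_{\rm op}\le C/d$, we have $|m_j|^2\to q_j$ as $d\to\infty$, uniformly in $m$.

Hoeffding's inequality on a net shows that the empirical mean of $\bar\varepsilon_i^2\psi''(m'\cdot x_i,\tau)^2$ approaches its expectation as $\alpha\to\infty$, uniformly over $|m'|\le2$ and $\tau\in[\tau_0,1]$. Thus, outside an event of the walk whose probability vanishes as $d\to\infty$, (5) gives
$$S_j^2=\mathbb E\bar\varepsilon^2\cdot\xi''(q_j)+o(1)\quad\text{for all }j.$$
In particular $S_j\ge1/4$ there.

*The drift.* Put $\kappa_{ji}=x_i^\top\Sigma_jx_i$, which is bounded by (B1). Given $m_j$, the increment of $m_j\cdot x_i$ is Gaussian with variance $h\kappa_{ji}$. Hence
$$\begin{aligned}\mathbb E\big[\psi(m_{j+1}\cdot x_i,1-q_{j+1})\mid m_j\big]&=\psi\big(m_j\cdot x_i,\,1-q_j+h(\kappa_{ji}-1)\big)\\&=\psi(m_j\cdot x_i,1-q_j)+\tfrac h2(\kappa_{ji}-1)\,\psi''(m_j\cdot x_i,1-q_j)+O(h^2).\end{aligned}$$
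The last step, from $m_N$ to $u$, has vanishing drift as $d\to\infty$, because $|x_i|^2/d\to1$. Sum over $j$, multiply by $\varsigma\sqrt\alpha$, and apply Lemma 2. Since $\sqrt\alpha\,Nh^2\to0$, we obtain
$$\varsigma\sqrt\alpha\big(\mathbb E_u\phi(u\cdot x_i)-\Psi_m(x_i)\big)=\bar\varepsilon_i\sum_{j<N}h\,\frac{\mathbb E_u\,\psi''(m_j\cdot x_i,1-q_j)^2}{\sqrt{\mathbb E\bar\varepsilon^2\cdot\xi''(q_j)}},\tag{6}$$
up to an error of $\|\cdot\|_n$-norm at most $C(\tau_0)\sqrt\eta+o(1)$.

*The law of the walk.* For fixed $i$, the increments of $m_j\cdot x_i$ are $\sqrt{h\kappa_{ji}}\,g_{ji}$, where the $g_{ji}$ are independent standard normals as $j$ varies. Replacing every $\kappa_{ji}$ by $1$ changes $m_j\cdot x_i$ by $O(1/\alpha)$ in mean square, averaged over $i$. This is because $\|\kappa_j-1\|_n\le3/\sqrt\alpha$. Since $(\psi'')^2$ is Lipschitz for $\tau\ge\tau_0$, we may replace $m_j\cdot x_i$ in (6) by $m\cdot x_i+\sqrt{q_j-q_0}\,g$.

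The sum in (6) is now a Riemann sum for $\omega_m(z_i)/\sqrt{\mathbb E\bar\varepsilon^2}$, and it converges uniformly in $m$ and $z_i$. A large clipping level and a small $\eta$ make the total error at most $\delta$. ∎

## Appendix E. Proofs of Theorems 1 and 2

Put $\tilde f=f-f^*$ and $\ell=\lambda\sqrt\alpha\to\sqrt s\,T_0$. The student minimizes
$$\mathcal L=L-\tfrac12\|\varepsilon\|_n^2=\tfrac12\|\tilde f\|_n^2-\langle\varepsilon,\tilde f\rangle_n+\lambda M .$$
Comparison with the zero network gives $\|f\|_n\le C$ and $M\le C/\lambda$. By (B2),
$$\|f_\nu\|^2\le C/M^2+\gamma_\alpha .\tag{7}$$

### E.1 Below the threshold

Let $s<1$ and $c=1-\sqrt s$. Add to $f^*$ the neurons of Lemma 3 with $m=0$, giving each sign $\varsigma$ the mass $c\sqrt\alpha/(2T_0)$. The constants $\Psi_0$ cancel, so the resulting function is within $O(\delta)$ of $f^*+c\varepsilon$ in $\|\cdot\|_n$. Since $\alpha/k\to0$ and $\delta$ is arbitrary, (B4) gives
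$$\mathcal L\le\tfrac12c^2-c+c\sqrt s+o(1)=-\tfrac12c^2+o(1).\tag{8}$$

Let $t=\langle\varepsilon,\tilde f\rangle_n$. By (8), $t\ge c^2/2-o(1)$. By (B3), $M/\sqrt\alpha$ is then bounded below, and it is also bounded above. So (7) tends to zero and Lemma 1 applies with every $\delta$. With $\theta^2=\mathbb E_\nu|Pu|^2=\|WP\|_F^2/M$, it gives
$$t\le\frac M{\sqrt\alpha}\Big(T_0-\frac{\theta^2}{\sqrt{2\pi}}\Big)+o(1).$$
Hence $\lambda M\ge\sqrt s\,t+c'\theta^2-o(1)$ for some $c'>0$. Also $\|\tilde f\|_n^2=\|\tilde f-t\varepsilon\|_n^2+t^2+o(1)$. Therefore
$$\mathcal L\ge-\tfrac12c^2+\tfrac12\|\tilde f-t\varepsilon\|_n^2+\tfrac12(t-c)^2+c'\theta^2-o(1).$$
Comparing with (8) yields $\theta\to0$ and $\|\tilde f-c\varepsilon\|_n\to0$. The training error tends to $(1-c)^2=s$.

### E.2 Above the threshold

Let $s>1$, and let $\bar\mu$ be feasible in (1). Replace each $\Psi_m$ by the neuron of Lemma 3 whose sign is that of $\bar\mu$ at $m$. The resulting function has mass $\|\bar\mu\|$. On the training set it equals
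$$f^*+\alpha^{-1/2}\Big(\varepsilon\int\omega_m\,d|\bar\mu|+O(\delta)\Big).$$
We apply (B4) and the law of large numbers, using $\sqrt\alpha/k\to0$. Since $\delta$ and $\bar\mu$ are arbitrary,
$$\sqrt\alpha\,\mathcal L\le\Lambda_*+o(1),\tag{9}$$
where $\Lambda_*$ is the infimum in (1). Note that $\Lambda_*\le\sqrt s\,T_0\|\mu^*\|$.

On the other hand,
$$\sqrt\alpha\,\mathcal L=\tfrac{\sqrt\alpha}2\|\tilde f\|_n^2+M\big(\ell-\sqrt\alpha\langle\varepsilon,f_\nu\rangle_n\big)+o(1).\tag{10}$$
If $M$ exceeds a large constant, (7) lets us apply Lemma 1 with $\delta=(\sqrt s-1)T_0/2$. Then (9) and (10) bound $M$. So in all cases $M\le C$.

By (B3), (9) and (10) now give $\|\tilde f\|_n\to0$. Thus the training error tends to $1$, and (B2) gives $\|\tilde f\|\to0$. In particular $M$ is bounded below, and $\|f_\nu-\mathbb E[f_\nu\mid z]\|\le\|\tilde f\|/M\to0$. Lemma 1 now applies with every $\delta$, and gives
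$$\int\big(\sqrt s\,T_0-T(|m|^2)\big)\,d(\bar\mu^++\bar\mu^-)+\frac{\|WP^\perp\|_{\rm op}^2}{\sqrt{2\pi}}\le\Lambda_*+o(1).\tag{11}$$
Moreover $\int\Psi_m\,d(\bar\mu^+-\bar\mu^-)=\mathbb E[f\mid z]\to f^*$ in $L^2$.

Pairs of measures of bounded mass on the ball of $U$ form a weakly compact set. The cost in (11) and the $L^2$-valued constraint are continuous on it. So the cost is at least $\Lambda_*-o(1)$, which forces $\|WP^\perp\|_{\rm op}\to0$. Every limit pair is feasible and optimal. Its two measures are mutually singular, because the integrand is positive. This proves the first two assertions of Theorem 2. From (11) we also get
$$M\le\|\mu^*\|/(1-s^{-1/2})+o(1).\tag{12}$$

### E.3 Predictivity

From here on, $\nu$, $M$ and $W$ belong to the second network. Let $S$ be the span of $U$ and the weights of the first network. By independence and rotation invariance, the expectation of $\mathbb E_\nu|(P_S-P)u|^2$ is at most $k/(d-r)$. Hence
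$$\mathbb E_\nu|(P_S-P)u|^2\to0 .\tag{13}$$
The representation $A$ is a function of $P_Sx$, and $\operatorname{tr}\operatorname{Cov}B=M(\xi(1)-\xi(0))$. Therefore
$$\Pi(A\to B)\le\frac{\mathbb E_\nu\xi(|P_Su|^2)-\xi(0)}{\xi(1)-\xi(0)}\le\mathbb E_\nu|Pu|^2+o(1),\tag{14}$$
where the last step uses convexity of $\xi$. This completes Theorem 1(a).

For $s>1$, the function $f_A$ depends only on $A$, and both students converge to $f^*$. So $\mathbb E[f_B\mid A]\to f^*$ in $L^2$. Since $f_B=a\cdot B$ with $|a|^2=M$,
$$\operatorname{Var}f^*-o(1)\le M\operatorname{tr}\operatorname{Cov}\mathbb E[B\mid A]=M^2(\xi(1)-\xi(0))\,\Pi(A\to B).$$
With (12), this completes Theorem 1(b).

Finally let $f^*=\beta\phi(w^*\cdot x)$, and take $U=\mathbb Rw^*$. Pairing the constraint in (1) with $\Psi_t$ gives $\int\xi(tm)\,d\bar\mu(m)=\beta\xi(t)$ for $|t|\le1$. So $\int m^p\,d\bar\mu=\beta$ for $p=1$ and for every even $p$. Letting even $p\to\infty$ gives $\bar\mu(\{-1,1\})=\beta$.

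Thus $\Lambda\ge\sqrt s\,T_0\beta$, with equality only for a positive measure on $\{-1,1\}$. The case $p=1$ then forces $\bar\mu=\beta\delta_1$. So $B$ is within $o(1)$ in $L^2$ of a fixed vector times $\phi(z)$, and $f_A/\beta\to\phi(z)$. Hence $\Pi\to1$. ∎

## Appendix F. The Linear Teacher

### F.1 Solving the variational problem

Here $m\in[-1,1]$. Pairing the constraint in (1) with $z$ and with $1$ gives
$$\int m\,d\bar\mu=2\beta,\qquad\int d\bar\mu=0 .$$
Consequently $\Lambda(\bar\mu)\ge2\beta\min_{0<t\le1}(\sqrt s\,T_0-T(t^2))/t$. The derivative of this ratio has the sign of
$$T(q)+2q\sqrt{\xi''(q)}-\sqrt s\,T_0,\qquad q=t^2 .$$
The sum of the first two terms increases strictly from $T_0$ to $\infty$ on $[0,1)$. So the unique minimum is at $t=\sqrt\rho$, with $\rho$ given by (2).

Equality in the bound on $\Lambda$ requires a positive atom at $\sqrt\rho$, a negative atom at $-\sqrt\rho$, and nothing else. The two moment conditions then force
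$$\bar\mu=\beta\rho^{-1/2}\big(\delta_{\sqrt\rho}-\delta_{-\sqrt\rho}\big).$$
This measure is feasible, since $\Psi_t-\Psi_{-t}=tz$. Theorem 2 now gives Theorem 3(a).

### F.2 From neurons to ranks

The argument in this subsection uses only four facts, and it also applies when $\rho=1$:

1. Some function $\hat z$ of $A$ satisfies $\|\hat z-z\|\to0$. Here $\hat z=f_A/\beta$.
2. $A$ is a function of $P_Sx$, and (13) holds.
3. The law of $u\cdot w^*$ under $\nu$ tends to $\frac12(\delta_{\sqrt\rho}+\delta_{-\sqrt\rho})$.
4. $\|WP^\perp\|^2_{\rm op}/M\to0$.

Normalize $B$ by $\sqrt M$. The map $z\mapsto\mathbb E[B\mid z]$ is $1$-Lipschitz. Evaluating it at $\hat z$ gives a predictor of $B$ from $A$ that asymptotically attains the first bound in (14). This proves part (b).

For the triple $(x,x',x'')$ of Section 2, the components $\tilde x,\tilde x',\tilde x''$ in $S^\perp$ are independent standard Gaussians, independent of the components in $S$. Also $\mathbb E(z-z')^2\le4\|\hat z-z\|^2\to0$. By (13), replacing $u\cdot x$ with $(u\cdot w^*)z+u\cdot\tilde x$ changes $B$ by $o(1)$ in $L^2$.

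After this replacement, and given $(z,z'')$, the distance $|B(x)-B(x'')|$ is a function of $(\tilde x,\tilde x'')$. Its Lipschitz constant is at most $\sqrt{2/M}\,\|WP^\perp\|_{\rm op}\to0$. By the Gaussian Poincaré inequality and fact 3, its square is asymptotic in probability to
$$\mathcal D(z,z'')=\tfrac12\sum_\pm\mathbb E\Big(\phi\big(\pm\sqrt\rho\,z+\sqrt{1-\rho}\,g\big)-\phi\big(\pm\sqrt\rho\,z''+\sqrt{1-\rho}\,g''\big)\Big)^2,$$
where $g,g''$ are independent standard normals. In the same way, $|B(x)-B(x')|^2$ is asymptotic to $\mathcal D(z,z)$. The event $\mathcal D(z,z'')=\mathcal D(z,z)$ has probability zero: this is clear for $\rho=1$, and follows from F.3 for $\rho<1$. Therefore
$$\mathbb E\big|R_{A\to B}-\mathbb P_{z''}\big(\mathcal D(z,z'')<\mathcal D(z,z)\big)\big|\to0.\tag{15}$$
For $\rho=1$ the probability in (15) is zero.

The same concentration applies to $|B(x)|$. By polarization and bounded fourth moments, $B(x)\cdot B(x'')$ converges in $L^2$ to
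$$\tfrac12\sum_\pm\psi(\pm\sqrt\rho\,z,1-\rho)\,\psi(\pm\sqrt\rho\,z'',1-\rho).$$
The normalized kernel of $A$ has the same limit. The odd part of this limit is $\rho zz''/4$, so it remains nonzero after centering. This proves part (d).

For part (e), $B$-neighbors satisfy $z-z'\to0$ in $L^2$, and $A_{\rm lin}\to z$. Hence $R_{B\to A_{\rm lin}}\to0$. In the other direction take $S=\operatorname{span}(w^*,\hat w)$. Then (13) follows from fact 4, without any independence, and (15) applies.

### F.3 The limiting rank

Let $\rho<1$. By symmetry take $z>0$. Put $t=z\sqrt{\rho/(1-\rho)}$ and $v=z''/z$. Using $\mathbb E\phi(t+g)=(t+F(t))/2$, we find that $\mathcal D(z,z'')-\mathcal D(z,z)$ is a positive multiple of
$$\mathcal G(v)=v(v-1)+F(t)\big(F(t)-F(vt)\big)/t^2 .$$

Define $I(t,w)=F(t)F'(wt)/t$. We claim that it increases strictly in $t$ for $0<w\le1$. We have $F=tF'+F''$. The function
$$\iota(t)=\frac{tF''(t)}{F'(t)}=\Big(\int_0^1e^{t^2(1-p^2)/2}\,dp\Big)^{-1}$$
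is decreasing. Hence
$$t\,\partial_t\log I=\iota(wt)-\frac{F''(t)}{F(t)}\ge F''(t)\Big(\frac t{F'(t)}-\frac1{F(t)}\Big)>0,$$
because $F'(t)<t\sqrt{2/\pi}\le tF(t)$. The limits of $I$ as $t\to0$ and $t\to\infty$ are $2w/\pi$ and $1$.

For $v\ge0$ we can write
$$\mathcal G(v)=(1-v)\big(\bar I(t,v)-v\big),\qquad\bar I(t,v)=\int_0^1I\big(t,v+(1-v)p\big)\,dp .$$
The function $\bar I$ is concave in $v$, with $\bar I(t,0)>0$ and $\bar I(t,1)<1$. So $\bar I-v$ has a unique zero $v(t)$ in $[0,\infty)$. This zero is simple and lies in $(0,1)$. It follows that, among $v\ge0$, $\mathcal G$ is negative exactly on $(v(t),1)$.

For $-1\le v<0$, both terms of $\mathcal G$ are nonnegative and the first is positive. For $v<-1$ we have $\mathcal G(v)>\mathcal G(|v|)>0$. So the probability in (15) is $R_\rho(z)$.

By the monotonicity of $I$, the root $v(t)$ increases strictly from $1/(\pi-1)$ to $1$. Thus $R_\rho(z)$ decreases strictly in $\rho$ and tends to zero as $\rho\to1$. The ratio $z''/z$ is Cauchy distributed, which gives the stated value of $\Delta_\rho$ as $\rho\to0$.

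The function $R_\rho$ is analytic and nonconstant on $z>0$. Its law therefore has no atoms, and the bin probabilities converge. This proves part (c) and completes Theorem 3.

As $\rho\to0$, $R_\rho(z)$ tends to $\Phi(|z|)-\Phi(|z|/(\pi-1))$. This function vanishes at $0$ and exceeds $0.17$ at $z=1.4$. So for $J\ge10$ more than one bin has positive probability, and $\mathrm{CCE}_J$ stays away from $\log J$, as claimed in Section 4.3. ∎

### F.4 Proof of Theorem 4

Fix $\alpha\ge1$. We first fit the noise with mass at most $11\alpha$. Let $e_i$ be either $\phi(\varepsilon_i)$ for all $i$ or $\phi(-\varepsilon_i)$ for all $i$. Put $b_i=e_i^2+4\alpha e_i$, with empirical mean $\bar b\to\frac12+4\alpha/\sqrt{2\pi}<4\alpha$. With high probability the matrix
$$\Sigma=\frac1{d^2}\sum_ib_ix_ix_i^\top+(4\alpha^2-\alpha\bar b)\frac Id$$
is positive definite, and $\operatorname{tr}\Sigma\to4\alpha^2$.

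Given $x_j$ and $\varepsilon$, the sum $d^{-2}\sum_{i\ne j}b_i(x_i\cdot x_j)^2$ has mean $\alpha\bar b+o(1)$ and variance $O(1/d)$. So, in $\|\cdot\|_n$,
$$x_j^\top\Sigma x_j=(e_j+2\alpha)^2+o(1).$$
For $u\sim\mathcal N(0,\Sigma)$ this gives $\sqrt{2\pi}\,\mathbb E\phi(u\cdot x_j)=e_j+2\alpha+o(1)$. Subtracting the two constructions reproduces $\varepsilon$, up to an error that vanishes as $d\to\infty$. The mass used is $4\sqrt{2\pi}\,\alpha+o(1)<11\alpha$.

Add the teacher, which has mass $2\beta$, and apply (B4). As $\lambda\to0$ with $k\lambda\to\infty$, we obtain $\|y-f\|_n\to0$ and $M\le2\beta+11\alpha+o(1)$. By (B2),
$$\|f-f^*\|^2\le1+\gamma_\alpha(4\beta+11\alpha)^2+o(1).$$

Now let $\alpha\to\infty$ after the other two limits, with any $\beta\ge\alpha^2$. Then $\|f/\beta-z\|\to0$ and $M/(2\beta)\le1+o(1)$. Pairing $f/\beta$ with $z$ gives
$$\frac M{2\beta}\,\mathbb E_\nu[\varsigma\,u\cdot w^*]\to1 .$$
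So $M/(2\beta)\to1$ and $\mathbb E_\nu|u-\varsigma w^*|^2\to0$. Pairing $f/\beta$ with $1$ gives $\mathbb E_\nu\varsigma\to0$.

The four facts of F.2 therefore hold with $\rho=1$, and they give $\Pi\to1$ and $\Delta\to0$. This holds along every sequence with $\beta\ge\alpha^2$, so a sufficiently large $\alpha_1$ has the required property. ∎
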